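# The Price of Probability Matching in A* Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling draws from a target by searching a Gumbel process for its maximum. Probability matching (PM) has been proposed as its subset selection rule, supported by a factor-two bound on stochastic regret. We determine what PM, with exact matching probabilities, achieves for the sampling task itself.

Fix any target and any path-dependent binary splitting rule. If some selection rule finds the maximum in $T$ rounds with probability $1-\varepsilon$, then PM finds it in $O(T/\sqrt\varepsilon)$ rounds with probability $1-3\varepsilon$. A three-piece density shows that the factor $1/\sqrt\varepsilon$ is necessary. Over targets whose order-$\alpha$ Rényi divergence from the proposal is at most $\log M$, with $M$ above a constant depending on $\alpha$, the worst-case total variation error after $n\ge M$ rounds is $\Theta((M/n)^{\beta+\beta^2})$, where $\beta=1-1/\alpha$. For every $\alpha>1$, this is slower than selecting subsets without looking at the target. With two subsets, the same lower bound holds for every rule whose stochastic regret is within a constant factor of optimal. Finally, conditioning PM on improving the best value found so far reduces the factor $1/\sqrt\varepsilon$ to $O(\log(1/\varepsilon))$.

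## 1 Introduction

Inference with probabilistic models rests on the ability to sample, and a sampler stopped after a fixed budget is judged by how close its output is to the target.

A\* sampling (Maddison et al., 2014) turns this task into a search. It repeatedly selects a subset of the state space, draws a proposal there and splits the subset, looking for the maximum of a Gumbel process. Without adaptive selection, the effect of a finite budget is well understood. Block & Polyanskiy (2023) found the best error attainable from independent proposals under a divergence constraint, up to logarithms. Flamich & Wells (2024) and Block & Shetty (2026) analyzed Gumbel-based samplers in that setting.

This work concerns the adaptive rule of *A\* Sampling with Probability Matching* (Anonymous, n.d.), which we call the PM paper. It selects each subset with the probability that the subset holds the largest remaining Gumbel value. For two subsets that are never split, the PM paper proves that this rule has at most twice the optimal stochastic regret, following Guha & Munagala (2014). It leaves efficiency in general open. Sellke & Valiant (2026) have since proved the factor two for Thompson sampling with any number of independent arms.

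These guarantees count selections of a wrong subset. They do not bound the error of the returned sample, and we know of no finite-budget error bound for PM. In bandit problems, low regret is known to conflict with fast identification (Bubeck et al., 2009; Russo, 2016). We find the exact size of the corresponding conflict in A\* sampling.

**Contributions:** Our results concern exact matching probabilities unless stated otherwise. The upper bounds allow any splitting rule in which a node is split according to its own path in the tree. The lower bounds use targets on $[0,1)$ that depend on the budget.

- Against the best selection rule for the same instance, and with a constant slack in the failure probability $\varepsilon$, the worst-case slowdown of PM is $\Theta(\varepsilon^{-1/2})$ (Theorems 1 and 2). The lower bound also covers unbiased Monte-Carlo versions of PM.
- We find the worst-case rate of PM under a Rényi constraint of every order $\alpha>1$ (Theorem 3). Under a $\chi^2$ constraint it is $n^{-3/4}$, while the PM paper's baseline without a bound function attains $n^{-1}$.
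- With two subsets, no rule can improve this rate and keep a constant-factor regret guarantee (Theorem 4).
- A one-line change to PM makes it optimal on every instance up to a factor $O(\log(1/\varepsilon))$, with the same slack (Theorem 5).

## 2 Preliminaries

Throughout, $Q$ is the proposal on a standard Borel space $\Omega$, $P\ll Q$ is the target, and $r=dP/dQ$. The letter $C$ denotes a universal constant that may change between occurrences.

### 2.1 Gumbel process

We use the Poisson form of the Gumbel process (Maddison, 2016).

**Definition 1 (Scores and the winner).** Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $Q(dx)\,dt$. A point $(x,t)$ has *time* $t$ and *score* $t/r(x)\in(0,\infty]$. The *winner* is the point of smallest score. Write $X$ for its location, $Z$ for its score, and $\Pi'$ for $\Pi$ with the winner removed.

Up to an additive constant, a point's Gumbel value is minus the logarithm of its score, so smaller scores are better. By the mapping theorem, the locations and finite scores form a Poisson process of intensity $P(dx)\,dz$. Hence $X\sim P$, $Z\sim\mathrm{Exp}(1)$, and $X$ is independent of $(Z,\Pi')$. Given $Z=z$, the process $\Pi'$ is Poisson with the original intensity restricted to $\{t>zr(x)\}$.

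### 2.2 A* sampling and probability matching

**Definition 2 (Top-down construction).** A node $v$ has a set $S_v$ and a time $\tau_v$. The root has set $\Omega$ and time $0$. The *point of $v$* is the earliest point $(x_v,t_v)$ in $S_v\times(\tau_v,\infty)$. *Processing* $v$ reveals this point and creates one or two children of time $t_v$, whose sets have positive $Q$-measure and partition $S_v$.

A *splitting rule* chooses the partition as a measurable function of the points on the path from the root to $v$. The *frontier* consists of the created, unprocessed nodes. In each round, a *selection rule* processes one frontier node. It may use $P$, $Q$, the budget, the history and private randomness.

At any stage, let $\tau(x)$ be the time of the frontier node containing $x$, and let $I$ be the smallest revealed score (initially $\infty$). Define

$$\Gamma=\int\tau\,dQ,\qquad H_v(z)=\int_{S_v}(zr-\tau_v)_+\,dQ,\qquad H(z)=\int(zr-\tau)_+\,dQ,$$

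with $H(\infty)=\infty$. Given the history, the unrevealed points form a Poisson process on $\{t>\tau(x)\}$. The best scores in the frontier nodes are therefore independent, with survival functions $e^{-H_v(z)}$.

**Definition 3 (Probability matching).** In each round, PM draws fresh independent variables $V_v$ with $\Pr(V_v>z)=e^{-H_v(z)}$, one per frontier node. It processes the node with the smallest draw.

This is Eq. (1) of the PM paper. That paper's Monte-Carlo version replaces $H_v(z)$ by $Q(S_v)\sum_i w_i(zr(\xi_i)-\tau_v)_+$. The particles $\xi_i\in S_v$ and the weights $w_i\ge0$, which sum to one, are generated with fresh randomness when $v$ is created. We call the estimator *unbiased* if $\mathbb E\sum_iw_ir(\xi_i)=P(S_v)/Q(S_v)$.

**Definition 4 (Errors).** For a rule $\mathcal A$, let $\mathrm{miss}_{\mathcal A}(n)$ be the probability that the winner is unrevealed after $n$ rounds. As in Algorithm 1 of the PM paper, the *candidates* are the points of all created nodes, processed or not, and the output is the location of the best candidate. Let $\mathrm{err}_{\mathcal A}(n)$ be the total variation distance between the output's law and $P$.

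Since $X\sim P$, we have $\mathrm{err}_{\mathcal A}(n)\le\mathrm{miss}_{\mathcal A}(n)$. We prove upper bounds for miss and lower bounds for err, so each bound applies to both.

The baseline is the *bound-free* rule BF (Algorithm 3 of the PM paper), which processes a node of smallest time. It reveals the $k$ earliest points within $2k-1$ rounds, because at most $2k-1$ nodes have time earlier than the $k$-th point. Given $(X,Z)$, the number of points earlier than the winner is Poisson with mean at most $Zr(X)$. Averaging over $Z$ gives the standard estimate

$$\mathrm{miss}_{\rm BF}(n)\le \mathbb E_P\Big[\Big(\frac{r}{1+r}\Big)^{n/2}\Big].\tag{1}$$

## 3 A challenge for probability matching

PM pursues the best *remaining* point, even in a subset whose best point it has already seen. A simple example shows what this costs.

**Theorem 1.** *Let $Q$ be uniform on $[0,1)$ and let every split bisect its interval. Given $n\ge1$, put $a=1/(100n^2)$ and*

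$$r=1\ \text{on }[0,a),\qquad r=0\ \text{on }[a,\tfrac12),\qquad r=2(1-a)\ \text{on }[\tfrac12,1).$$

*Then $\mathrm{err}_{\rm PM}(n)\ge a/40$. This also holds for PM with any unbiased Monte-Carlo estimator. On the same target, $\mathrm{miss}_{\rm BF}(n)\le(2/3)^{n/2}$, and some rule $\mathcal A$ has $\mathrm{miss}_{\mathcal A}(2k+1)\le3^{-k}a$ for all $k\ge1$.*

Intuitively, one visit to the right half finds its best point, but PM keeps returning there. After $k$ visits the best remaining score on the right is of order $k$, so the left half is selected with probability of order $ak$. It is thus ignored for about $a^{-1/2}$ rounds, while it holds the winner with probability $a$. The proof is in Appendix A.

## 4 The price of probability matching

Section 4.1 shows that no instance is worse than this example by more than a constant factor. Section 4.2 gives rates under divergence constraints, and Section 4.3 gives a repair.

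### 4.1 Comparison with the best selection rule

**Theorem 2.** *For every $P\ll Q$, every splitting rule, every selection rule $\mathcal A$ and all $T,n\ge1$,*

$$\mathrm{miss}_{\rm PM}(n)\le2\,\mathrm{miss}_{\mathcal A}(T)+C\,(T/n)^2 .$$

The constant does not depend on the dimension, the depth of the tree or the size of $r$. In particular, $\mathcal A$ may be A\* sampling with exact bound functions.

The proof, in Appendix B, runs $\mathcal A$ with the winner removed. Stretching the region it explores by a factor of about $n/T$ shows that the smallest draw of PM is often of order at least $n/T$. In those rounds, a node that leads to the winner with probability $p$ causes a wait of order at most $T/(np)$. The factors $p$ cancel on averaging over the winner, and the $T$ nodes of $\mathcal A$ contribute a total wait of order $T^2/n$.

Let $T_{\mathcal A}(\varepsilon)=\min\{n:\mathrm{miss}_{\mathcal A}(n)\le\varepsilon\}$ and $T_*(\varepsilon)=\min_{\mathcal A}T_{\mathcal A}(\varepsilon)$.

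**Corollary 1.** *Fix $c\ge3$. As $\varepsilon\to0$, the supremum of $T_{\rm PM}(c\varepsilon)/T_*(\varepsilon)$ over targets, proposals and splitting rules is $\Theta(\varepsilon^{-1/2})$.*

*Proof.* For the upper bound, apply Theorem 2 with $T=T_*(\varepsilon)$ and $n=\lceil T\sqrt{C/\varepsilon}\rceil$. For the lower bound, apply Theorem 1 with $n=\lfloor(8000c\varepsilon)^{-1/2}\rfloor\ge1$. Then $80c\varepsilon\le a\le320c\varepsilon$, so $T_{\rm PM}(c\varepsilon)>n$ and $T_*(\varepsilon)\le2\lceil\log_3(320c)\rceil+1$. ∎

### 4.2 Rates under a Rényi constraint, and the case of two subsets

For $1<\alpha<\infty$, the constraint $D_\alpha(P\|Q)\le\log M$ means $\mathbb E_P\,r^{\alpha-1}\le M^{\alpha-1}$. For $\alpha=\infty$ it means $r\le M$ almost everywhere. Put

$$\beta=1-1/\alpha,\qquad\gamma=\beta+\beta^2 .$$

**Theorem 3.** *Let $\alpha\in(1,\infty]$ and $n\ge M\ge1$.*

1. *If $D_\alpha(P\|Q)\le\log M$, then $\mathrm{miss}_{\rm PM}(n)\le C(M/n)^\gamma$ under every splitting rule.*
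2. *Let $M\ge2^{3+1/(\alpha-1)}$ and let $Q$ be uniform on $[0,1)$. Under bisection, some target with $D_\alpha(P\|Q)\le\log M$ has $\mathrm{err}_{\rm PM}(n)\ge(M/n)^\gamma/320$.*

For comparison, (1) gives $\mathrm{miss}_{\rm BF}(n)\le\mathbb E_P\,e^{-n/(2+2r)}=O_\alpha((M/n)^{\alpha-1})$ for finite $\alpha$. Since $\alpha-1=\beta+\beta^2+\beta^3+\cdots$, PM attains exactly the first two terms of the baseline's exponent.

| Constraint | PM, worst case | Bound-free rule |
|---|---|---|
| $\alpha=2$ | $\Theta((M/n)^{3/4})$ | $O(M/n)$ |
| $\alpha=3$ | $\Theta((M/n)^{10/9})$ | $O((M/n)^2)$ |
| $\alpha=\infty$ | $\Theta((M/n)^2)$ | at most $e^{-n/(2M+2)}$ |

The regret guarantee itself forces this loss. In the *two-subset model*, the root $[0,1)$ is split into its halves $S_1,S_2$, and every later node has one child. The stochastic regret $R_{\mathcal A}(n)$ is the expected number of rounds, among the first $n$, in which the selected set does not contain the best unrevealed point. This is the definition in Appendix A of the PM paper. Its main text uses the winner in place of the best unrevealed point. The next theorem holds for either definition.

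**Theorem 4.** *Take $\alpha,M,n,Q$ as in Theorem 3(2), and let $\Lambda\ge1$. In the two-subset model there is a target with $D_\alpha(P\|Q)\le\log M$ on which every rule with $R_{\mathcal A}(n)\le\Lambda\inf_{\mathcal B}R_{\mathcal B}(n)$ satisfies*

$$\mathrm{err}_{\mathcal A}(n)\ge\frac{(M/n)^\gamma}{320(\Lambda+1)}.$$

*This remains true however the output is chosen among the candidates.*

Theorem 3(1) covers the two-subset model. So no rule with a constant-factor regret guarantee in that model improves on the worst-case error of PM by more than a constant factor. Both theorems are proved in Appendix C.

### 4.3 A repair by conditioning

*Conditioned probability matching* (CPM) draws the variables of Definition 3 conditionally on $\min_vV_v<I$ and processes the minimizer. If this event has probability zero, the winner has already been revealed, and CPM acts arbitrarily. The rule is related to probability of improvement (Kushner, 1964) and to the resampling step of Russo (2016).

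**Theorem 5.** *For every $P\ll Q$, every splitting rule, every selection rule $\mathcal A$ and all integers $T,j\ge1$,*

$$\mathrm{miss}_{\rm CPM}(32jT)\le2\,\mathrm{miss}_{\mathcal A}(T)+2^{-j}.$$

*In particular, $T_{\rm CPM}(3\varepsilon)\le32\lceil\log_2(1/\varepsilon)\rceil\,T_*(\varepsilon)$ for $0<\varepsilon<1$.*

The proof is in Appendix D. The change fits the balanced-tree implementation in the PM paper, which samples the largest Gumbel value by inverting its distribution function $U$ at a uniform number. CPM takes that number from $(U(g),1)$, where $g$ is the largest revealed Gumbel value. Theorem 5 itself assumes the exact laws.

## 5 Conclusion and future work

Probability matching is competitive for sampling under every path-dependent splitting rule, but its worst-case slowdown at failure probability $\varepsilon$ is of order $\varepsilon^{-1/2}$. Under every Rényi constraint of order above one, its worst-case rate is slower than that of the bound-free rule. With two subsets, every regret-competitive rule shares this defect. Conditioning on improvement reduces the slowdown to a logarithm.

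Two questions remain. We do not know whether CPM needs the full logarithmic factor. We also do not know how accurate Monte-Carlo estimates must be for Theorems 2 and 5 to survive.

## References

Anonymous. A\* sampling with probability matching. Manuscript under double-blind review, n.d.

Adam Block and Yury Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

Adam Block and Abhishek Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

Sébastien Bubeck, Rémi Munos, and Gilles Stoltz. Pure exploration in multi-armed bandits problems. In *ALT*, 2009.

Gergely Flamich and Lennie Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.

Sudipto Guha and Kamesh Munagala. Stochastic regret minimization via Thompson sampling. In *COLT*, 2014.

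Harold J. Kushner. A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering*, 86, 1964.

Cheuk Ting Li and Abbas El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

Chris J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

Chris J. Maddison, Daniel Tarlow, and Tom Minka. A\* sampling. In *NIPS*, 2014.

Daniel Russo. Simple Bayesian algorithms for best arm identification. In *COLT*, 2016.

Mark Sellke and Gregory Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

## A Removing the winner, and the counterexample

Conditioning on the winner is a standard device for Poisson samplers (Maddison, 2016; Li & El Gamal, 2018). We apply it to entire adaptive runs. With the same private randomness, the runs of a rule on $\Pi$ and $\Pi'$ agree until the former reveals the winner. We write $\mathbb E$ for the run on $\Pi$ and $\mathbb E'$ for the run on $\Pi'$.

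**Lemma 1.** *Let $\mathfrak h$ be the history of any rule after $k$ rounds. In the run on $\Pi$, $\Gamma$ is a sum of $k$ independent $\mathrm{Exp}(1)$ variables, and $\mathrm{miss}(k)=\mathbb E[1-e^{-H(I)}]$. For every measurable $f\ge0$,*

$$\mathbb E'f(\mathfrak h,Z)=\mathbb E\int_0^Zf(\mathfrak h,z)\,dz=\mathbb E\int_0^If(\mathfrak h,z)e^{-H(z)}\,dz.\tag{2}$$

*Proof.* Processing $v$ increases $\Gamma$ by $Q(S_v)(t_v-\tau_v)$, which is $\mathrm{Exp}(1)$ given the past. The winner is unrevealed exactly when some unrevealed score is below $I$, which gives the formula for miss.

Given $Z=z$, the process $\Pi'$ has the law of $\Pi$ conditioned on all scores exceeding $z$. That event has probability $e^{-z}$, which cancels the density of $Z$. Thus $\mathbb E'f(\mathfrak h,Z)=\int_0^\infty\mathbb E[f(\mathfrak h,z)\mathbf 1\{Z>z\}]\,dz$. Finally, $\Pr(Z>z\mid\mathfrak h)=\mathbf 1\{I>z\}e^{-H(z)}$. ∎

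**Proof of Theorem 1.** Let $S_1,S_2$ be the left and right halves. The earliest point in $S_2$ is its best point, and it is a candidate from round one onward. So the output lies in $[0,a)$ only if $X$ does, and

$$\mathrm{err}_{\rm PM}(n)\ge\Pr\big(X\in[0,a),\ \text{output}\notin[0,a)\big).$$

Let $E$ be the event that $\Pi'$ has at least two points in $[a,\frac12)\times(0,Z)$. Given $Z$, their number is Poisson with mean at least $Z/4$, so $\Pr(E)\ge(1/5)^2$.

Let $F$ be the event that PM, run on $\Pi'$, processes the node $S_1$ within $n$ rounds. Consider this run after $k\ge1$ rounds. The hazards $H_v(z)$ of the frontier nodes in $S_2$ sum to at least $(1-a)z-\Gamma$. Their smallest draw therefore has conditional mean at most $(\Gamma+1)/(1-a)\le\frac43(\Gamma+1)$. The draw of $S_1$ falls below $z$ with probability at most $az$. Hence $S_1$ is selected next with conditional probability at most $\frac43a(\Gamma+1)$. By (2) and Cauchy–Schwarz,

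$$\mathbb E'\Gamma=\mathbb E[Z\Gamma]\le\sqrt{2k(k+1)}\le2k .$$

Therefore $\Pr(F)\le\frac43a\sum_{k=1}^{n-1}(2k+1)\le1/75$.

With a Monte-Carlo estimator, the hazards in $S_2$ are still exact because $r$ is constant there. The estimated hazard of $S_1$ is at most $\hat az$, where $\hat a$ is independent of $\Pi$ and has mean $a$. Conditioning on $\hat a$ and averaging gives the same bound on $\Pr(F)$.

Suppose that $E\setminus F$ occurs and $X\in[0,a)$. The winner has time $Z$ and is the earliest point in $[0,a)$. The points of the root and of $S_1$ both precede it. So the run on $\Pi$ agrees with the run on $\Pi'$, and no candidate lies in $[0,a)$. Since $X$ is independent of $E\setminus F$, the error is at least $a(1/25-1/75)\ge a/40$.

The bound for BF follows from (1) and $r\le2$. For the last claim, process the root, then $S_2$, and then run BF inside $S_1$ for $2k-1$ rounds. This misses only if $X\in[0,a)$ and at least $k$ points of $S_1$ precede the winner. Given $X\in[0,a)$ and $Z$, their number is Poisson with mean at most $Z/2$. The miss probability is thus at most $3^{-k}a$. ∎

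## B Comparison with an arbitrary rule

Let $\mathcal T'$ be the full tree that the splitting rule builds from $\Pi'$. The *winner's path* consists of the nodes $v\in\mathcal T'$ with $X\in S_v$ and $\tau_v<Zr(X)$. It is finite. Until a run on $\Pi$ reveals the winner, its frontier lies in $\mathcal T'$ and contains exactly one node of this path, which we call the *current node*. The winner is revealed when the last node of the path is processed.

**Lemma 2.** *Condition on $Z=z$ and on $\Pi'$. Fix a finite set $A\subset\mathcal T'$, a measurable function $u\ge0$, and numbers $w>z$ and $m>0$. Let*

$$D=\{v\in\mathcal T':\tau_v<u(x)\text{ for some }x\in S_v\}.$$

*Suppose that $|D|\le m/4$ and $\int(wr-u)_+\,dQ\le\log(n/m)$. Then*

$$\Pr(\text{the winner's path lies in }A\text{ and PM misses after }n\text{ rounds})\le e^{-m/8}+\frac{4|A|}{m(w-z)}.$$

*Proof.* Call a round *quiet* if every frontier node outside $D$ draws a value above $w$. Rounds after the winner is revealed are declared quiet. For $v\notin D$ we have $H_v(w)\le\int_{S_v}(wr-u)_+\,dQ$, and frontier sets are disjoint. So each round is quiet with conditional probability at least $m/n$. By stochastic domination and the Chernoff bound, there are at least $m/2$ quiet rounds except with probability $e^{-m/8}$.

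Call a round *slow* if the winner is still unrevealed and all draws exceed $w$. While the winner is unrevealed, a quiet round is either slow or processes a node of $D$. Each node is processed at most once. Hence a miss with at least $m/2$ quiet rounds has at least $m/4$ slow rounds.

A node $v$ is on the winner's path with probability $p_v=P\{x\in S_v:zr(x)>\tau_v\}$. Integrating over this set gives

$$H_v(w)\ge(w-z)p_v.$$

Condition on $X$, and consider the rounds in which $v$ is current and all other draws exceed $w$. In each of them, $V_v\le w$ with probability $1-e^{-H_v(w)}$, in which case $v$ is processed. The slow rounds with current node $v$ are the failures among these trials. Their expected number is at most $1/(e^{H_v(w)}-1)\le1/((w-z)p_v)$.

Averaging over $X$, the expected number of slow rounds whose current node lies in $A$ is at most

$$\sum_{v\in A:\,p_v>0}\frac{p_v}{(w-z)p_v}\le\frac{|A|}{w-z}.$$

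Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Put $\varepsilon=\mathrm{miss}_{\mathcal A}(T)$ and $\kappa=T/n$. We may assume $\kappa\le1$. Run $\mathcal A$ on $\Pi'$ for $T$ rounds, with randomness independent of PM's, and let $A$ be the set of nodes it processes. The corresponding run on $\Pi$ reveals the winner exactly when the winner's path lies in $A$. Therefore

$$\mathrm{miss}_{\rm PM}(n)\le\varepsilon+\mathbb E'\Psi,$$

where $\Psi$ is the probability of the event in Lemma 2, given $Z$ and the history $\mathfrak h$ of $\mathcal A$.

Below, $\tau,I,\Gamma,H$ refer to $\mathfrak h$. Define

$$y=\tfrac12\min(I,1),\qquad\delta=P\{x:yr(x)>\tau(x)\},\qquad K=e^{\delta Z},\qquad B=(1+Z)(1+\Gamma/T).$$

Integrating over the set that defines $\delta$, and using $Z\le I$, we get in either run

$$H(z)\ge\delta(z-y)\quad\text{for all }z,\qquad y\ge\frac{Z}{2(1+Z)}.\tag{3}$$

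*Step 1: a conditional bound.* Set

$$m=\frac n{eK},\qquad\lambda=\frac m{32\Gamma},\qquad u=\lambda\tau,\qquad w=\min(\lambda y,\ Z+1/\delta),$$

with $1/0=\infty$. Suppose first that $m\ge128TB$. Then $\lambda\ge4(1+Z)$, so $\lambda y\ge2Z$ by (3). Hence $w>Z$ and

$$\frac1{w-Z}\le\delta+\frac{64\Gamma}{my}.$$

Where $yr\le\tau$ we have $wr\le u$. It follows that $\int(wr-u)_+\,dQ\le w\delta\le\delta Z+1=\log(n/m)$.

To bound $|D|$, take a non-root node $v\in D$ whose parent is not in $A$. The parent is a final frontier node of $\mathcal A$ or a descendant of one, so $\tau$ is constant on its set. Its point $(x,t)$ has $t=\tau_v$, and so $\tau(x)<t<\lambda\tau(x)$. Let $N$ count the points of $\Pi'$ in this band. Distinct nodes have distinct points, so $|D|\le1+2T+2N$.

Given $(Z,\mathfrak h)$, the variable $N$ is Poisson with mean at most $\lambda\Gamma=m/32$. Thus $N\le m/16$ except with probability $e^{-m/96}$, and in that case $|D|\le3T+m/8\le m/4$. Lemma 2 gives

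$$\Psi\le2e^{-m/96}+\frac{4T\delta}m+\frac{256\,T\Gamma}{m^2y}.$$

Since $T/m=e\kappa K$ and $e^{-m/96}\le C/m^2$, we obtain

$$\Psi\le C\kappa K\delta+C\kappa^2K^2\Big(B^2+\frac{\Gamma}{Ty}\Big).\tag{4}$$

If instead $m<128TB$, then $128e\kappa KB>1$, and (4) holds because $\Psi\le1$.

*Step 2: moments.* In the run on $\Pi$, every fixed moment of $Z$ and of $\Gamma/T$ is bounded by a constant. By (2), (3) and Cauchy–Schwarz,

$$\mathbb E'B^8\le\mathbb E\big[(1+Z)^9(1+\Gamma/T)^8\big]\le C,\qquad\mathbb E'\frac\Gamma{Ty}=\mathbb E\frac{Z\Gamma}{Ty}\le2\,\mathbb E\frac{(1+Z)\Gamma}T\le C.$$

Because $y\le I-y$, (3) gives $\delta y\le\min(\frac12,H(I))\le2(1-e^{-H(I)})$. Splitting the last integral in (2) at $y$ and using (3) again,

$$\mathbb E'\delta=\mathbb E\Big[\delta\int_0^Ie^{-H(z)}dz\Big]\le\mathbb E\big[\delta y+1-e^{-H(I)}\big]\le3\varepsilon.$$

*Step 3: averaging.* On $\{\delta Z\le1\}$ we have $K\le e$. By (4) and Step 2, this event contributes at most $C(\kappa\varepsilon+\kappa^2)$ to $\mathbb E'\Psi$.

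On $\{\delta Z>1\}$ we have $I\ge Z>1$, so $y=\frac12$. Then (4) and $\Psi\le1$ give $\Psi\le C\kappa KB$. The event $B>\kappa^{-1/4}$ has probability at most $C\kappa^2$. Outside it, $Z\le\kappa^{-1/4}$ and $\Psi\le C\kappa^{3/4}K$. By (3), $e^{\delta z-H(z)}\le e^{1/2}$, so (2) yields

$$\mathbb E'\big[K\,\mathbf 1\{\delta Z>1,\ Z\le\kappa^{-1/4}\}\big]\le e^{1/2}\kappa^{-1/4}\Pr(\delta I>1),$$

where the last probability refers to the run on $\Pi$. If $\delta I>1$, then $H(I)\ge\delta I/2>\frac12$. Lemma 1 therefore gives $\Pr(\delta I>1)\le\varepsilon/(1-e^{-1/2})$.

Adding the contributions,

$$\mathrm{miss}_{\rm PM}(n)\le(1+C\sqrt\kappa)\,\varepsilon+C\kappa^2.$$

This proves the theorem when $C\sqrt\kappa\le1$. For larger $\kappa$, the theorem is trivial once its constant is large enough. ∎

## C Rates under a Rényi constraint

In this appendix, put

$$\kappa=M/n,\qquad M_1=n\kappa^\beta,\qquad M_2=n\kappa^{\beta^2},$$

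so that $M\le M_1\le M_2$. For finite $\alpha$, the identity $(\alpha-1)(1-\beta)=\beta$ gives

$$(M/M_1)^{\alpha-1}=\kappa^\beta,\qquad(M/M_2)^{\alpha-1}=\kappa^\gamma.\tag{5}$$

For $\alpha=\infty$ we have $M_1=M_2=M$.

**Proof of Theorem 3(1).** By Markov's inequality and (5), $P(r>M_1)\le\kappa^\beta$ and $P(r>M_2)\le\kappa^\gamma$. For $\alpha=\infty$ both probabilities vanish. We may assume $n\ge25$. We apply Lemma 2 with

$$u\equiv\frac n{100},\qquad w=\frac{\kappa^{-\beta}}{100},\qquad m=\frac n2,\qquad A=\{v\in\mathcal T':\tau_v<ZM_2\}.$$

Since $u/w=M_1$, we have $\int(wr-u)_+\,dQ\le wP(r>M_1)\le1/100<\log2$.

Next, $|D|\le1+2N$, where $N$ counts the points of $\Pi'$ before time $n/100$. Except with probability $e^{-n/C}$, we have $N\le n/25$, and then $|D|\le n/8=m/4$. In the same way, $\mathbb E|A|\le1+2M_2\le3M_2$.

The winner's path lies in $A$ whenever $r(X)\le M_2$. Also, $Z\le w/2$ except with probability $e^{-w/2}$. Lemma 2 now gives

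$$\mathrm{miss}_{\rm PM}(n)\le\kappa^\gamma+e^{-w/2}+2e^{-n/C}+\frac{48M_2}{nw}.$$

The last term equals $4800\kappa^\gamma$. The middle two are at most $C\kappa^{2\beta}$ and $Cn^{-2}$, and each of these is at most $C\kappa^\gamma$. ∎

**Proof of Theorems 3(2) and 4.** For Theorem 3(2), set $\Lambda=0$. Let

$$c=\frac1{160(\Lambda+1)},\qquad a=c\kappa^\gamma,\qquad b=\kappa^\beta/4 .$$

*The target.* Divide the halves $S_1,S_2$ into dyadic intervals of length $2^{-n}$. Let $G_1\subset S_1$ consist of the initial fraction $2a/M_2$ of each interval in $S_1$. Let $G_2\subset S_2$ consist of the initial fraction $2b/M_1$ of each interval in $S_2$. Define

$$r=M_2\ \text{on }G_1,\qquad r=0\ \text{on }S_1\setminus G_1,\qquad r=M_1\ \text{on }G_2,\qquad r=\frac{1-a-b}{1/2-b/M_1}\le4\ \text{on }S_2\setminus G_2 .$$

Then $P(S_1)=P(G_1)=a$ and $P(G_2)=b$. For finite $\alpha$, (5) and the assumption on $M$ give

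$$\mathbb E_P\,r^{\alpha-1}\le(c+\tfrac14)M^{\alpha-1}+4^{\alpha-1}\le M^{\alpha-1}.$$

For $\alpha=\infty$ we have $r\le M$. Under either splitting rule, each node created within $n$ rounds is a union of the small dyadic intervals. So $G_i$ occupies the same fraction of every such node inside $S_i$.

*Visits to $S_1$.* Run any rule for $k$ rounds, where $1\le k<n$. Let $q_k$ be the conditional probability that the best unrevealed point lies in $S_1$. The total hazard in $S_1$ at score $z$ is at most $az$. The total hazard in $S_2$ is at least

$$\int_{G_2}(zM_1-\tau)\,dQ\ge b\,(z-2\Gamma/M_1).$$

So the best unrevealed score in $S_2$ has conditional mean at most $2\Gamma/M_1+1/b$, and $q_k\le a(2\Gamma/M_1+1/b)$. Since $\mathbb E\Gamma=k$, every rule satisfies

$$\sum_{k=1}^{n-1}\mathbb Eq_k\le a\Big(\frac{n^2}{M_1}+\frac nb\Big)=5cM_2.\tag{6}$$

Let $J$ be the expected number of rounds that process a node inside $S_1$. For PM, $J$ equals the left side of (6).

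In Theorem 4, the rule that always selects $S_2$ has regret at most $5cM_2$ by (6). Under any rule, a round spent in $S_1$ either counts toward the regret or has the best unrevealed point in $S_1$. Hence $J\le R_{\mathcal A}(n)+5cM_2$. If regret is defined through the winner, both statements hold with $an\le cM_2$ in place of $5cM_2$. In all cases,

$$J\le5c(\Lambda+1)M_2=M_2/32 .$$

*The error.* The expected number of created nodes inside $S_1$ is at most $1+2J$. Given the history at its creation, each has its point in $G_1$ with probability $2a/M_2$. The root's point is in $G_1$ with probability $a/M_2$. Since $M_2\ge8$,

$$\Pr(\text{some candidate lies in }G_1)\le\frac a{M_2}(3+4J)\le\frac a2 .$$

As $P(G_1)=a$, any output chosen among the candidates has error at least $a/2=\kappa^\gamma/(320(\Lambda+1))$. ∎

## D Conditioned probability matching

**Proof of Theorem 5.** Run $\mathcal A$ and CPM on the same $\Pi$, with independent private randomness. They explore the same tree. Let $A$ be the set of nodes that $\mathcal A$ processes in $T$ rounds, and let $E$ be the event that it misses.

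Let $\mathcal F_k$ be the history of CPM after $k$ rounds, and let $U_k$ be the event that CPM has not yet revealed the winner. Put $u_k=\Pr(U_k\mid\mathcal F_k)=1-e^{-H(I)}$, where $H$ and $I$ refer to CPM. Define the stopping time

$$\sigma=\min\{k\ge0:u_k\le2\Pr(E\mid\mathcal F_k)\}.$$

We claim that on $\{\sigma>k\}$, the next node selected by CPM lies in $A$ with probability at least $1/16$ given $\mathcal F_k$. All probabilities in the proof of this claim are conditional on $\mathcal F_k$.

For a frontier node $v$, let $W_v$ be the best score in $S_v\times(\tau_v,\infty)$, and let $q_v$ be the probability that this region holds the winner. CPM selects $v$ with probability $q_v/u_k$, using fresh randomness. By continuity of $H$, choose $\theta<I$ with $1-e^{-H(\theta)}=\frac34u_k$. Then $e^{-H(\theta)}\ge\frac14$. If $W_v\le\theta$ and all other $W_{v'}$ exceed $\theta$, then $v$ holds the winner. So

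$$q_v\ge\tfrac14\Pr(W_v\le\theta).$$

The rule $\mathcal A$ learns nothing about $S_v\times(\tau_v,\infty)$ before it processes $v$. The event $\{v\in A\}$ is therefore conditionally independent of $W_v$. (Sellke & Valiant (2026) also exploit the independence of what a competing policy has not observed.)

On $U_k\setminus E$, the frontier node holding the winner belongs to $A$. The event $\theta<\min_vW_v<I$ has probability $u_k/4$. Thus, on $\{\sigma>k\}$,

$$\frac{u_k}2\le\Pr(U_k\setminus E)\le\frac{u_k}4+\sum_v\Pr(v\in A)\Pr(W_v\le\theta)\le\frac{u_k}4+4\sum_v\Pr(v\in A)\,q_v .$$

This gives $\sum_v\Pr(v\in A)\,q_v/u_k\ge1/16$, which is the claim.

CPM selects a node of $A$ at most $T$ times. Summing the claim over $k\ge\ell$ gives $\mathbb E[(\sigma-\ell)_+\mid\mathcal F_\ell]\le16T$ for every $\ell$. By Markov's inequality, $\Pr(\sigma>\ell+32T\mid\mathcal F_\ell)\le\frac12$, and iterating gives $\Pr(\sigma>32jT)\le2^{-j}$. Finally, $\Pr(U_\sigma)=\mathbb Eu_\sigma\le2\Pr(E)$. Therefore

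$$\mathrm{miss}_{\rm CPM}(32jT)\le\Pr(U_\sigma)+\Pr(\sigma>32jT)\le2\,\mathrm{miss}_{\mathcal A}(T)+2^{-j}.\qquad∎$$
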